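# Strong convergence for equilibrium problems and fixed point problems: A short proof of the He–Du theorem by invariant balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Du proved that a viscosity iteration in a real Hilbert space converges strongly to a common solution, when one exists, of finitely many equilibrium problems and a nonexpansive fixed point problem. We give a short proof of their theorem. Every ball around the expected limit is invariant under all sufficiently late steps of the iteration, and any two orbits approach each other. These two facts give convergence without an a priori bound on the iterates, asymptotic regularity, or a lemma on recursive inequalities. The bifunctions satisfy the usual conditions (A1)–(A4), and the control sequences need only satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf r_n>0$.

**2020 Mathematics Subject Classification:** 47H09; 47H10; 47J25.

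**Keywords:** strong convergence, viscosity iteration, equilibrium problem, fixed point problem, invariant ball

## 1 Introduction and preliminaries

In what follows, $K$ is a nonempty closed convex set in a real Hilbert space $H$. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $F(R)$ for the fixed point set of a mapping $R$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $\rho<1$. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies $\langle x-P_Cx,\,p-P_Cx\rangle\le0$ for $x\in H$ and $p\in C$.

The equilibrium problem for $f:K\times K\to\mathbb R$ asks for a point of
$$EP(f)=\{x\in K: f(x,y)\ge0\ \text{ for all } y\in K\}.$$
The customary hypotheses are that, for all $x,y,z\in K$,

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
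- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Under these hypotheses, for each $r>0$ and $x\in H$ there is $u\in K$ with
$$f(u,y)+\frac1r\langle y-u,\,u-x\rangle\ge0\qquad\text{for all }y\in K. \tag{1.1}$$
This is due to Blum and Oettli [1]; see also [2]. It is needed to define the iteration. Apart from Banach's contraction principle and basic Hilbert space theory, it is the only result we use without proof.

Takahashi and Takahashi [3] combined (1.1) with Moudafi's viscosity method [4]. He and Du [5, Theorem 2.1] treated finitely many bifunctions by averaging the solutions of (1.1). Their proof bounds the iterates, obtains $x_{n+1}-x_n\to0$ from a lemma of Suzuki [6], identifies weak cluster points, and applies Xu's lemma [7] to a recursion for the squared error.

Shorter routes are known. Maingé's technique [8] replaces the estimate of $x_{n+1}-x_n$ by two cases, according to whether the error is eventually monotone. Aoyama and Kohsaka [9] proved a general viscosity theorem for sequences of quasinonexpansive mappings, and a recent two-case proof appears in [10, Theorem 4.3]. The simplest argument we know that adapts to the He–Du iteration is that of Sulaver [11, Lemmas 2.1–2.3 and Theorem 3.1]. It avoids the two cases, but it still bounds the orbit, derives a recursion for the squared error, and solves that recursion by a lemma on real sequences.

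The proof below has none of these three stages. We show that late steps of the iteration map a given ball around the expected limit into itself, and then compare the actual orbit with an orbit started at the centre. Section 4 compares the proofs and records where the ideas come from.

Two standard facts are needed (see [2] and [12], respectively). We include their proofs so that the whole argument is visible.

**Lemma 1.1** *Let $f$ satisfy (A1)–(A4). The point $u$ in (1.1) is unique; call it $T_rx$. Moreover:*

*(a) $F(T_r)=EP(f)$, and for all $x,x'\in H$,*
$$\|T_rx-T_rx'\|^2+\|(x-T_rx)-(x'-T_rx')\|^2\le\|x-x'\|^2;$$

*(b) if $r_n>0$, $T_{r_n}w_n\rightharpoonup p$ and $(w_n-T_{r_n}w_n)/r_n\to0$, then $p\in EP(f)$.*

**Proof** Let $u$ and $u'$ solve (1.1) for the data $(r,x)$ and $(s,x')$. Test each inequality at the other solution, add, and use (A2):
$$\Big\langle u-u',\ \frac{x-u}{r}-\frac{x'-u'}{s}\Big\rangle\ge0. \tag{1.2}$$
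For $s=r$, the vectors $u-u'$ and $(x-u)-(x'-u')$ thus have a nonnegative inner product, and their sum is $x-x'$. This gives the inequality in (a) and, with $x=x'$, uniqueness. Putting $u=x$ in (1.1) shows that $F(T_r)=EP(f)$.

For (b), apply (1.2) to $(r_n,w_n)$ and $(1,p)$. In the limit it reads $-\|p-T_1p\|^2\ge0$, so $p\in F(T_1)=EP(f)$. □

**Lemma 1.2** *Let $R:K\to K$ be nonexpansive. Then $F(R)$ is closed and convex. If $w_n\in K$, $w_n\rightharpoonup p$ and $w_n-Rw_n\to0$, then $p\in F(R)$.*

**Proof** For $q\in K$, the function $\ell_q(x)=\|x-Rq\|^2-\|x-q\|^2$ is affine and continuous. Also,
$$\|x-Rq\|\le\|x-Rx\|+\|x-q\|\qquad(x\in K).$$
Hence $F(R)=\{x\in K:\ell_q(x)\le0\text{ for all }q\in K\}$, where $\supset$ follows by taking $q=x$. This set is closed and convex. In the second assertion, $p\in K$ and $\{w_n\}$ is bounded, so the same inequality gives $\|p-Rp\|^2=\ell_p(p)=\lim\ell_p(w_n)\le0$. □

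## 2 Main results and their applications

Let $I=\{1,\dots,k\}$. For bifunctions $f_i$, $i\in I$, satisfying (A1)–(A4), let $T^i_r$ be the mappings given by Lemma 1.1. Given $S,g:K\to K$ and $x_1\in K$, the iteration of He and Du is
$$
\begin{cases}
u_n^i=T^i_{r_n}x_n,\quad i\in I,\\[2pt]
z_n=\frac1k(u_n^1+\dots+u_n^k),\\[2pt]
y_n=(1-\lambda)x_n+\lambda Sz_n,\\[2pt]
x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)y_n.
\end{cases} \tag{2.1}
$$

The mechanism of the proof can already be seen on the real line.

**Example A** Take $K=\mathbb R$, $k=1$, $f_1(x,y)=x(y-x)$, $Sx=x$, $g\equiv1$, $\lambda=\frac12$, $\alpha_n\in(0,1)$ and $r_n\ge1$. The only solution is $0$, and the $n$th step of (2.1) is
$$x\mapsto\alpha_n+(1-\alpha_n)t_nx,\qquad t_n=\frac{2+r_n}{2+2r_n}\le\frac34 .$$
No step fixes $0$. However, every step with $\alpha_n\le\varepsilon/4$ maps $[-\varepsilon,\varepsilon]$ into itself. So if $\alpha_n\to0$, an orbit started at $0$ at a late time stays in this interval, and every other orbit approaches that one.

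**Theorem 2.1** *Let $K$ be a nonempty closed convex set in a real Hilbert space, and let $f_1,\dots,f_k:K\times K\to\mathbb R$ satisfy (A1)–(A4). Let $\lambda,\rho\in(0,1)$, let $S:K\to K$ be nonexpansive, and let $g:K\to K$ be a $\rho$-contraction. Assume that*
$$\Omega=F(S)\cap\bigcap_{i\in I}EP(f_i)\ne\emptyset,$$
*and that $\{\alpha_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$ satisfy*

- *(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(C2) $\liminf_n r_n>0$.*

*Then there is a unique $c\in\Omega$ with $c=P_\Omega g(c)$. For every $x_1\in K$, the sequences $\{x_n\}$ and $\{u_n^i\}$, $i\in I$, defined by (2.1) converge strongly to $c$.*

This contains [5, Theorem 2.1], which also assumes $|\alpha_{n+1}-\alpha_n|\to0$ and $|r_{n+1}-r_n|\to0$. The first of these follows from (C1). The second can also be removed by the methods of [9–11], so our contribution is the proof and not the weaker hypothesis.

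If every $f_i$ vanishes, then $T_r^i$ is the identity on $K$, and we recover the fixed point case in [5].

**Corollary 2.1** *Let $K,S,g,\lambda$ be as above, with $F(S)\neq\emptyset$, and let $\{\alpha_n\}\subset(0,1)$ satisfy (C1). For every $x_1\in K$, the sequence*
$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)\big((1-\lambda)x_n+\lambda Sx_n\big)$$
*converges strongly to the fixed point of $P_{F(S)}g$.*

**Application of Theorem 2.1** Suppose that convex lower semicontinuous functions $h_1,\dots,h_k:K\to\mathbb R$ have a common minimizer. As in [5], take $f_i(x,y)=h_i(y)-h_i(x)$ and $Sx=x$. Then (A1)–(A4) hold and $\Omega$ is the set of common minimizers. With $g$, $\lambda$ and the control sequences as in the theorem, (2.1) converges strongly to one of them.

## 3 Proof of Theorem 2.1

By Lemmas 1.1(a) and 1.2, $\Omega$ is closed and convex. The contraction $P_\Omega g:K\to K$ therefore has a unique fixed point $c$, and $c\in\Omega$. The hypotheses and the iteration are unaffected by a change of origin, so we assume that $c=0$. Then
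$$\langle g(0),p\rangle\le0\qquad\text{for all }p\in\Omega. \tag{3.1}$$
Put $\kappa=1-\rho$, and define mappings of $K$ into itself by
$$Z_nx=\frac1k\sum_{i\in I}T^i_{r_n}x,\qquad W_nx=(1-\lambda)x+\lambda SZ_nx,\qquad \Phi_nx=\alpha_ng(x)+(1-\alpha_n)W_nx .$$
Thus $x_{n+1}=\Phi_nx_n$.

**Step 1:** *Two estimates for a single step.*

The mappings $T^i_{r_n}$ and $S$ are nonexpansive and fix $0$, so the same is true of $Z_n$ and $W_n$. Hence $\Phi_n0=\alpha_ng(0)$ and
$$\|\Phi_nx-\Phi_nx'\|\le(1-\kappa\alpha_n)\|x-x'\|\qquad(x,x'\in K). \tag{3.2}$$
Next, $\|SZ_nx\|^2\le\|Z_nx\|^2\le\frac1k\sum_i\|T^i_{r_n}x\|^2$. Lemma 1.1(a) with $x'=0$ then gives, for $x\in K$,
$$
\begin{aligned}
\|W_nx\|^2&=(1-\lambda)\|x\|^2+\lambda\|SZ_nx\|^2-\lambda(1-\lambda)\|x-SZ_nx\|^2\\
&\le\|x\|^2-\frac\lambda k\sum_{i\in I}\|x-T^i_{r_n}x\|^2-\lambda(1-\lambda)\|x-SZ_nx\|^2 .
\end{aligned} \tag{3.3}
$$

**Step 2:** *Let $\varepsilon>0$ and $B=\{x\in K:\|x\|\le\varepsilon\}$. Then $\Phi_n(B)\subset B$ for all large $n$.*

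Suppose not. Then for infinitely many $n$ there is $w_n\in B$ such that $v_n=\Phi_nw_n$ satisfies
$$\|W_nw_n\|\le\|w_n\|\le\varepsilon<\|v_n\|. \tag{3.4}$$
Choose a subsequence of these indices along which $w_n\rightharpoonup p$. All limits in this step are taken along it.

Since $g$ is bounded on $B$, we have $v_n-W_nw_n=\alpha_n(g(w_n)-W_nw_n)\to0$. So all three norms in (3.4) tend to $\varepsilon$, and (3.3) yields
$$w_n-T^i_{r_n}w_n\to0\quad(i\in I),\qquad w_n-SZ_nw_n\to0 .$$
Consequently $\|w_n-Sw_n\|\le\|w_n-SZ_nw_n\|+\|Z_nw_n-w_n\|\to0$. By (C2) and Lemmas 1.1(b) and 1.2, $p\in\Omega$. Also $W_nw_n-w_n=\lambda(SZ_nw_n-w_n)\to0$, so $v_n\rightharpoonup p$.

On the other hand, (3.2) and (3.4) give
$$\|v_n\|^2-\alpha_n\langle g(0),v_n\rangle=\langle\Phi_nw_n-\Phi_n0,\ v_n\rangle\le(1-\kappa\alpha_n)\|v_n\|^2,$$
that is,
$$\langle g(0),v_n\rangle\ge\kappa\|v_n\|^2. \tag{3.5}$$
In the limit, $\langle g(0),p\rangle\ge\kappa\varepsilon^2>0$. This contradicts (3.1).

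**Step 3:** *The sequences $\{x_n\}$ and $\{u_n^i\}$ converge to $0$.*

Given $\varepsilon>0$, choose $N$ such that $\Phi_n(B)\subset B$ for all $n\ge N$. The orbit defined by $x'_N=0$ and $x'_{n+1}=\Phi_nx'_n$ stays in $B$. By (3.2), for $n>N$,
$$\|x_n\|\le\|x_n'\|+\|x_n-x'_n\|\le\varepsilon+\|x_N\|\prod_{j=N}^{n-1}(1-\kappa\alpha_j).$$
The product tends to $0$ because $\sum\alpha_j=\infty$. As $\varepsilon$ is arbitrary, $x_n\to0$. Finally, $\|u^i_n\|\le\|x_n\|\to0$ for each $i\in I$. □

## 4 Further remarks

**Remark 4.1** The table lists the stages of four proofs. The theorems in [10, 11] concern related iterations, and their proofs carry over to (2.1) by means of (3.3).

| Stage | [5, Thm 2.1] | [10, Thm 4.3] | [11, Thm 3.1] | Section 3 |
|---|---|---|---|---|
| Descent estimate such as (3.3) | yes | yes | yes | yes |
| Identification of a weak limit | yes | yes | yes | yes |
| A priori bound on the orbit | yes | yes | yes | no |
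| Prior proof that $x_{n+1}-x_n\to0$ along the whole sequence | yes | no | no | no |
| Recursion for the squared error, with a remainder term | yes | yes | yes | no |
| Argument that solves the recursion | Xu's lemma | two cases | [11, Lemma 2.2] | none |

The omitted stages are replaced by the Lipschitz bound (3.2), used once for (3.5) and once in Step 3. The usual argument along line segments with (A1), (A3) and (A4), found in [5, Step 5] and [11, Lemma 2.3], is also absent. Inequality (1.2) gives both the nonexpansiveness of $T_r$ and the location of the weak limit.

The saving relies on $S$ being nonexpansive, as it is in the He–Du theorem. The results of [9, 11] also cover classes of quasinonexpansive mappings, for which (3.2) can fail. In addition, part of the length of [11, Lemma 2.2] serves more general parameter sequences, although the stages in the table remain when it is specialized to (C2).

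**Remark 4.2** The individual ideas have precedents. Looking only at steps that move away from the limit is Maingé's idea [8], and crossings of a fixed level are used for real sequences in [13, Lemma 3.1]. When $v_n=w_n$ is the fixed point of $\Phi_n$, inequality (3.5) is the familiar estimate for the implicit viscosity scheme [4, 14]. Here we use that it holds whenever $\|v_n\|\ge\|w_n\|$. Suzuki [15] compared two orbits to reduce viscosity iterations to iterations with a constant anchor, and [10, Proposition 4.6] compares orbits to control errors. We are not aware of an earlier proof of Theorem 2.1 that obtains the convergence itself from invariant balls and an orbit restarted at $c$.

**Remark 4.3** Condition (C2) is used only to ensure that $(w_n-T^i_{r_n}w_n)/r_n\to0$ in Step 2. In that step $\|v_n-W_nw_n\|=O(\alpha_n)$, so (3.3) and (3.4) give $\|w_n-T^i_{r_n}w_n\|^2=O(\alpha_n)$. The same proof therefore works when (C1) is kept and (C2) is weakened to $\alpha_n/r_n^2\to0$. This condition comes from Sulaver [11], who also showed that the exponent is sharp for the iteration studied there.

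## 5 Conclusion

The theorem of He and Du follows from two separate properties of their iteration. The conditions $\alpha_n\to0$ and $\liminf r_n>0$ make each ball of $K$ centred at $c$ eventually invariant. The condition $\sum\alpha_n=\infty$ makes any two orbits approach each other.
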